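\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remk}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\bs}{\boldsymbol}

\begin{document}
\begin{frontmatter}

\title{How Many Atoms Survive? The Sharp Spectral Leakage of $K$ Arbitrarily Spaced Sinusoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The cubic NK-SVD algorithm codes its data in the DFT dictionary and discards every unused atom. We ask how many atoms can remain when the data consist of $K$ sinusoids with no minimum separation. The answer depends on the energy that the signal subspace leaks outside its best $m$ DFT bins. For $N$ samples, we prove that the worst-case leakage is $(4/\pi^2+o(1))K^2/m$ as $K/m\to0$ and $m/N\to0$, uniformly in $K$. Well-separated sinusoids attain this value, so clustering cannot increase it to leading order. Earlier separation-free estimates concern a single signal and lose logarithmic factors. Our main tool is a pointwise bound on the sidelobes of the subspace with the optimal leading constant. It follows that at relative tolerance $\delta$ the worst-case number of surviving atoms has exact order $\min\{N,K^2/\delta^2\}$, for any number of snapshots. We also show that the worst-case loss factor of the SVD-based coarse estimate has exact order $\min\{N,K^2\}$.
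\end{abstract}

\begin{keyword}
Line spectral estimation\sep spectral leakage\sep basis mismatch\sep dictionary pruning
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many methods for line spectral estimation begin on a grid and then move off it. One is the cubic NK-SVD algorithm of Liu and Xia \cite{nksvd}, a parametric version of K-SVD \cite{ksvd}. In their experiments it starts from the $N$ atoms of the discrete Fourier transform (DFT). It codes each snapshot by orthogonal matching pursuit (OMP), deletes all unused atoms, and updates the rest one at a time. The cost of every later sweep thus depends on how many atoms survive the first coding stage. The analysis of this reduction is left open in \cite[Remark 3(ii)]{nksvd}.

For one off-grid sinusoid, the DFT coefficients decay like the reciprocal of the distance to its frequency \cite{chi,duarte}. Adding $K$ such estimates gives a bound in terms of the gains. This is of little use for closely spaced frequencies, where cancellation can make the gains arbitrarily larger than the signal. Estimates for the signal subspace are known under a separation condition \cite{gradmusic}, and for tight clusters with constants that depend on the cluster sizes \cite{batenkov}.

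Separation-free estimates have been developed for sparse Fourier transforms in continuous time \cite{ckps,cp,zhang,cai}. The closest results are those of Cai, Chen, Shao and Wang \cite{cai}. They approximate a sum of $K$ sinusoids, up to a fraction $\varepsilon$ of its energy, by a multiband signal of total bandwidth $K^2/\varepsilon$ times logarithmic factors \cite[Theorem 1.6]{cai}. They also show that its correlation with one further sinusoid is at most $\delta$ at frequency distance of order $(K/\delta)\log(K/\delta)$ \cite[Lemma 1.7]{cai}.

In this paper we treat the whole signal subspace at once, remove the logarithms, and find the leading constant. We bound the sidelobes of the subspace by a weighted sum of the squared Dirichlet envelopes of its $K$ atoms, with weights $1,3,\dots,2K-1$, plus a cubic remainder (Theorem \ref{thm:side}). These weights lead to the sharp leakage $4K^2/(\pi^2m)$ outside $m$ bins (Theorems \ref{thm:leak} and \ref{thm:sharp}). We then obtain upper and lower bounds of matching order for the sparse coding and coarse estimation stages of cubic NK-SVD (Theorems \ref{thm:alg}, \ref{thm:smv} and \ref{thm:mmv}).

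Several ingredients have earlier sources. Removing frequencies by a product of bounded filters is an idea of Hal\'asz, used by K\'os and Denisov (see \cite{erdelyi}); a recursive form appears in \cite{zhang}. Our filter is a two-point variant of the Chebyshev construction in \cite{lsv}. The equations linking the roots of a polynomial to the zeros of a Wronskian are of Stieltjes type \cite{szego}, also known as Bethe equations \cite{mtv}. The clustered example uses the endpoint concentration of Chebyshev-type polynomials, as in \cite{ckps,cp}, and its connection with a $K^2$ lower bound for Fourier series is noted in \cite{cai}.

We use the following notation:
bold letters are vectors and matrices;
$(\cdot)^H$ is the conjugate transpose;
$\|\cdot\|$ is the Euclidean norm;
$\jj$ is the imaginary unit;
$\Re$ and $\Im$ are the real and imaginary parts;
$\bar p$ is the polynomial whose coefficients are the conjugates of those of $p$.

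Section \ref{sec:problem} defines the leakage. Section \ref{sec:side} proves the sidelobe bound, and Section \ref{sec:leak} applies it. Section \ref{sec:ex} gives matching examples, and Section \ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}

Let $\theta_1,\dots,\theta_K\in[0,2\pi)$ be distinct, with $K\le N$, and put
$$
\bs a(\theta)=N^{-1/2}[1,e^{\jj\theta},\dots,e^{\jj(N-1)\theta}]^T .
$$
Let $V$ be the span of the atoms $\bs a(\theta_k)$, and let $\bs P$ be the orthogonal projector onto $V$. We observe complete snapshots
$$
\bs y(t)=\bs x(t)+\bs e(t),\qquad \bs x(t)\in V,\qquad t=1,\dots,T.
$$
No assumption is made on the gains or on the spacing of the frequencies.

Define
$$
\rho(\theta)=\|\bs P\bs a(\theta)\|^2=\max_{\bs x\in V,\ \|\bs x\|=1}|\bs a(\theta)^H\bs x|^2 .
$$
Thus $1-\rho$ is the noiseless null spectrum of MUSIC. For a bin $\nu\in\{0,\dots,N-1\}$, write $\bs f_\nu=\bs a(2\pi\nu/N)$ and $\rho_\nu=\rho(2\pi\nu/N)$. The $\bs f_\nu$ form an orthonormal basis, so
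\begin{equation}\label{eq:trace}
\sum_\nu\rho_\nu=\operatorname{tr}\bs P=K.
\end{equation}

The \emph{leakage} of $V$ outside a set $\mathcal I$ of bins is $\sum_{\nu\notin\mathcal I}\rho_\nu$. It is the total energy that an orthonormal basis of $V$ has outside $\mathcal I$. In particular, it bounds the fraction of energy lost by every signal in $V$. Its worst-case value with $m$ bins is
$$
\mathcal L(K,m,N)=\sup_{\theta_1,\dots,\theta_K}\ \min_{|\mathcal I|\le m}\ \sum_{\nu\notin\mathcal I}\rho_\nu .
$$

We study two stages of \cite[Algorithm 1]{nksvd}.

\textit{Sparse coding stage}: In the initial dictionary $\{\bs f_\nu\}$, OMP selects bins in decreasing order of $|\bs f_\nu^H\bs y(t)|$ until the residual norm is at most $\epsilon$. An atom \emph{survives} if it is selected for some $t$. Deleted atoms never return.

\textit{Coarse estimation stage}: Given a residual matrix $\bs E$ with leading left singular vector $\bs u_1$, the estimate $\theta_c$ maximizes $|\bs a(\theta)^H\bs u_1|$ over an oversampled grid that contains the DFT grid. With optimal gains, an atom $\bs a(\theta)$ reduces the squared Frobenius error by $\|\bs a(\theta)^H\bs E\|^2$.

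\section{Sidelobe Bound}\label{sec:side}

Fix $\theta\notin\{\theta_1,\dots,\theta_K\}$. The Dirichlet envelope of the $k$-th atom is
$$
\psi_k=\frac{1}{N|\sin((\theta-\theta_k)/2)|}\ \ge\ |\bs a(\theta)^H\bs a(\theta_k)|.
$$
Put
$$
\Psi=\sum_k\psi_k,\qquad \Lambda=\sum_{k,l}\min\{\psi_k,\psi_l\}^2 .
$$
Then $\Lambda\le\Psi^2$. Moreover, for every labeling of the frequencies,
\begin{equation}\label{eq:label}
\Lambda\le\sum_k(2k-1)\psi_k^2,
\end{equation}
with equality when $\psi_1\ge\dots\ge\psi_K$. We first give a bound with a crude constant.

\begin{lem}\label{lem:crude}
We have $\rho(\theta)\le9\Psi^2$.
\end{lem}
\begin{proof}
See \ref{app:crude}.
\end{proof}

To improve the constant, we let the frequencies move. By modulation, take $\theta=0$ and $\theta_k\in(0,2\pi)$. Introduce
$$
v_k=-N^{-1}\cot(\theta_k/2)\in\mathbb R,\qquad r(u)=\sqrt{|u|^2+N^{-2}}\quad(u\in\mathbb C),
$$
so that $\psi_k=r(v_k)$.

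The space $V$ consists of the vectors satisfying the recurrence with characteristic polynomial $\prod_k(z-e^{\jj\theta_k})$. This description remains meaningful when frequencies coincide, and the solutions are parametrized by their first $K$ entries. Hence $\bs P$ and $\rho=\rho(0)$ extend to smooth functions of $\bs v\in\mathbb R^K$. Lemma \ref{lem:crude} holds on all of $\mathbb R^K$ by continuity.

For a monic polynomial $p(u)=\prod_{i=1}^K(u-u_i)$, define the real polynomial
\begin{equation}\label{eq:W}
W_p=p\bar p-(u^2+N^{-2})\,\frac{p'\bar p-p\bar p'}{2\jj}.
\end{equation}
For real $u$ with $p(u)\ne0$,
\begin{equation}\label{eq:Wreal}
\frac{W_p(u)}{|p(u)|^2}=1-r(u)^2\sum_i\frac{\Im u_i}{|u-u_i|^2}.
\end{equation}
The next lemma expresses the gradient of $\rho$ through such a polynomial.

\begin{lem}\label{lem:wronski}
Let $\bs v\in\mathbb R^K$ and $Q(u)=\prod_k(u-v_k)$. There is a monic polynomial $p$ of degree $K$ whose roots satisfy $\sum_i\Im u_i=\rho$, and for which
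\begin{equation}\label{eq:wronski}
W_p(u)=Q(u)^2\Big(1-\rho-\sum_k\frac{b_k}{u-v_k}\Big),\qquad b_k=\psi_k^2\,\frac{\partial\rho}{\partial v_k}.
\end{equation}
\end{lem}
\begin{proof}
See \ref{app:wronski}.
\end{proof}

When the zeros of $W_p$ are real, they control the roots of $p$.

\begin{lem}\label{lem:real}
Let $p$ be monic of degree $K$ with roots $u_i$. Suppose that $W_p$ has degree $2K$ and that its zeros $x_1,\dots,x_{2K}$, counted with multiplicity, are real. If $Z=\sum_ar(x_a)<1/2$, then
$$
\sum_i\Im u_i\le\frac14\sum_{a,b}\min\{r(x_a),r(x_b)\}^2+\frac54Z^3 .
$$
\end{lem}
\begin{proof}
See \ref{app:real}.
\end{proof}

\begin{thm}\label{thm:side}
For all frequencies $\theta_1,\dots,\theta_K$ and every other frequency $\theta$,
$$
\rho(\theta)\le\Lambda+60\Psi^3 .
$$
\end{thm}
\begin{proof}
By the equality case of \eqref{eq:label}, it suffices to prove $\rho\le F$ on $\mathbb R^K$, where
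$$
F=\sum_k(2k-1)\psi_k^2+60\Psi^3 .
$$
Suppose this fails. Since $\rho\le1$ and $F\to\infty$ as $\|\bs v\|\to\infty$, the smooth function $\rho-F$ attains a positive maximum. We work at a maximizer. Lemma \ref{lem:crude} gives $60\Psi^3\le F<\rho\le9\Psi^2$, so
$$
\Psi<0.15,\qquad d:=1-\rho>0.79 .
$$

The gradients of $\rho$ and $F$ agree, so in \eqref{eq:wronski} we have $b_k=\psi_kv_k\,\partial F/\partial\psi_k$. Thus $b_k$ has the sign of $v_k$. Euler's identity for homogeneous functions gives
$$
\sum_k|b_k|\le\Psi\sum_k\psi_k\frac{\partial F}{\partial\psi_k}\le3\Psi F\le27\Psi^3 .
$$

The zeros of $W_p$ are $v_1,\dots,v_K$ together with the $K$ zeros $\xi_k$ of the polynomial $Q(u)\phi(u)$, where $\phi(u)=d-\sum_kb_k/(u-v_k)$. At a positive pole, $\phi$ tends to $+\infty$ from the left and to $-\infty$ from the right. It tends to $d>0$ at infinity. Hence it has a zero between consecutive positive poles and one beyond the largest. The same holds, reflected, for the negative poles. There are as many zeros of $\phi$ as poles, so we have found them all. The remaining $\xi_k$ are the $v_k$ that are repeated or equal to zero. Therefore all $\xi_k$ are real, and they can be labeled so that $|\xi_k|\ge|v_k|$.

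The $\xi_k$ are also the eigenvalues of $\operatorname{Diag}(\bs v)+d^{-1}\bs c\tilde{\bs c}^T$, where $c_k=|b_k|^{1/2}$ and $\tilde c_k=\operatorname{sign}(b_k)c_k$. The sum of the moduli of the eigenvalues is at most the nuclear norm. Consequently
$$
\Delta:=\sum_k\big(r(\xi_k)-\psi_k\big)\le\sum_k\big(|\xi_k|-|v_k|\big)\le\frac1d\sum_k|b_k|\le35\Psi^3 .
$$
In Lemma \ref{lem:real} we thus have $Z=2\Psi+\Delta\le2.8\Psi<1/2$.

If each $r(\xi_k)$ were equal to $\psi_k$, the double sum in that lemma would be $4\Lambda$. As one $r(x_a)$ is raised to its actual value, the double sum grows at rate at most $4Z$. Hence
$$
\rho\le\Lambda+Z\Delta+\tfrac54Z^3\le\Lambda+15\Psi^3+28\Psi^3<F,
$$
which is a contradiction.
\end{proof}

\begin{remk}
(i) The coefficient of $\Lambda$ is optimal, since $\rho=\Lambda$ when $K=1$ and $\theta-\theta_1$ is an odd multiple of $\pi/N$.

(ii) Since $\Lambda\le\Psi^2$, every $\bs x\in V$ satisfies $|\bs a(\theta)^H\bs x|\le(\Psi+30\Psi^2)\|\bs x\|$. To first order the envelopes simply add, however ill-conditioned the atoms are.
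\end{remk}

\section{Leakage and Pruning}\label{sec:leak}

We split the frequencies into groups, apply the sidelobe bounds to each group alone, and combine the results through \eqref{eq:trace}. No orthogonality between the groups is needed.

\begin{thm}\label{thm:leak}
Let $\ell\ge2$ be an integer. For any $K$ frequencies there is a set $\mathcal I$ of at most $\ell K$ bins with the following properties.

(i) $\displaystyle\sum_{\nu\notin\mathcal I}\rho_\nu\le\frac{24K}{\ell}$.

(ii) If $\ell K\le N/2$, then $\displaystyle\sum_{\nu\notin\mathcal I}\rho_\nu\le\frac{4K}{\pi^2\ell}+\frac{450K}{\ell^2}+\frac{3K^2}{N}$.
\end{thm}
\begin{proof}
If $\ell K\ge N$, take all bins. Otherwise let $w=\ell/2\ge1$, and measure frequencies in bins by setting $p_k=N\theta_k/(2\pi)$ modulo $N$.

\textit{Grouping.} To a group of $n$ frequencies, lifted to $\mathbb R$ and with mean $c$, attach the arc $J=[\alpha,\beta)=[c-wn,c+wn)$. We maintain the property that any $i$ members of a group satisfy
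\begin{equation}\label{eq:inv}
\sum(\beta-p_k)\ge wi^2,\qquad \sum(p_k-\alpha)\ge wi^2 .
\end{equation}
Start with singletons, for which this is clear. Whenever two arcs overlap on the circle, lift them so that they overlap on the line, and merge the groups.

Let the two groups have sizes $n_1,n_2$, means $c_1,c_2$ and right endpoints $\beta_1,\beta_2$. Put $\tau=(c_2-c_1)/(w(n_1+n_2))\in(-1,1)$. The new right endpoint satisfies $\beta-\beta_1=wn_2(1+\tau)$ and $\beta-\beta_2=wn_1(1-\tau)$. For $i_1$ members of the first group and $i_2$ of the second, the first sum in \eqref{eq:inv} is therefore at least
$$
w\big(i_1^2+i_2^2+i_1n_2(1+\tau)+i_2n_1(1-\tau)\big)\ge w(i_1+i_2)^2 .
$$
The second sum is treated symmetrically. The process ends with disjoint arcs. Let $\mathcal I$ be the set of the $\ell K$ bins in them.

Let $\rho^J$ be the function $\rho$ of the group with arc $J$ alone, and let $n_J$ be the size of that group. Its span lies in $V$, so $\rho^J\le\rho$. Applying \eqref{eq:trace} to $V$ and then to each group gives
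\begin{equation}\label{eq:sub}
\sum_{\nu\notin\mathcal I}\rho_\nu=K-\sum_J\sum_{\nu\in J}\rho_\nu
\le\sum_J\Big(n_J-\sum_{\nu\in J}\rho^J_\nu\Big)=\sum_J\sum_{\nu\notin J}\rho_\nu^J .
\end{equation}

From now on fix one group of size $n$, and let $\Psi_\nu,\Lambda_\nu$ be its quantities at bin $\nu$. Let $d_1\le\dots\le d_n$ be the distances $\beta-p_k$. By \eqref{eq:inv}, $d_i\ge wi$. Represent the bins outside $J$ by the integers $\nu\in[\beta,\alpha+N)$, and put $t_k=\nu-p_k\in(0,N)$. The $i$-th smallest $t_k$ is at least $\lfloor\nu-\beta\rfloor+d_i$. The symmetric statement holds for the numbers $N-t_k$, with $\lfloor\alpha+N-\nu\rfloor$ and the distances $p_k-\alpha$.

(i) Since $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$, we have $\pi\psi_k\le1/t_k+1/(N-t_k)$. For $t\ge0$, convexity gives
$$
H(t):=\sum_{i=1}^n\frac1{t+wi}\le\int_{1/2}^{n+1/2}\frac{dy}{t+wy}\le\frac1w\log\Big(1+\frac{wn}{t+1/2}\Big).
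$$
For $s=2,3$, the function $\log^s(1+wn/x)$ is convex, and its integral over $(0,\infty)$ is $wn\,s!\,\zeta(s)$. Hence
\begin{equation}\label{eq:moments}
\sum_{\nu\notin J}\Psi_\nu^s\le\Big(\frac2\pi\Big)^s\sum_{t=0}^\infty H(t)^s\le\Big(\frac2\pi\Big)^s\frac{s!\,\zeta(s)\,n}{w^{s-1}} .
\end{equation}
For $s=2$ this is $8n/(3\ell)$. Lemma \ref{lem:crude} and \eqref{eq:sub} prove (i).

(ii) Since $\csc^2x\le x^{-2}+1$ on $(0,\pi/2]$,
$$
\psi_k^2\le\frac1{\pi^2\min\{t_k,N-t_k\}^2}+\frac1{N^2}.
$$
If $t_k\le N/2<t_l$, then $t_k+(N-t_l)\ge N-\ell n\ge N/2$, so one of these two distances is at least $N/4$. In every case, therefore,
$$
\min\{\psi_k,\psi_l\}^2\le\frac1{\pi^2\max\{t_k,t_l\}^2}+\frac1{\pi^2\max\{N-t_k,N-t_l\}^2}+\frac3{N^2}.
$$
Summed over $k,l$ and $\nu\notin J$, the first term on the right contributes at most
$$
\frac1{\pi^2}\sum_{i=1}^n\sum_{t=0}^\infty\frac{2i-1}{(t+d_i)^2}\le\frac1{\pi^2}\Big(1+\frac1w\Big)\sum_{i=1}^n\frac{2i-1}{d_i}.
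$$
By \eqref{eq:inv}, the numbers $d_i-w(2i-1)$ have nonnegative partial sums. Summation by parts against the nonincreasing weights $1/d_i$ gives
$$
\sum_{i=1}^n\frac{2i-1}{d_i}\le\frac nw .
$$
The second term is symmetric to the first. Thus
$$
\sum_{\nu\notin J}\Lambda_\nu\le\frac{4n}{\pi^2\ell}+\frac{8n}{\pi^2\ell^2}+\frac{3n^2}N .
$$
By \eqref{eq:moments}, $60\sum_{\nu\notin J}\Psi_\nu^3\le447n/\ell^2$. Theorem \ref{thm:side} and \eqref{eq:sub} now prove (ii).
\end{proof}

For $0<\lambda\le1$, take $\ell=\lceil5/\lambda\rceil$ in part (i). Since $\ell K\lambda^2+24K/\ell\le11K\lambda$, we obtain
\begin{equation}\label{eq:weak}
\sum_\nu\min\{\rho_\nu,\lambda^2\}\le11K\lambda .
\end{equation}
By \eqref{eq:trace}, this also holds for $\lambda>1$. We now return to cubic NK-SVD.

\begin{thm}\label{thm:alg}
(i) Let $B,\epsilon_0>0$. Suppose that for all $t$,
$$
\|\bs x(t)\|\le B,\qquad\|\bs e(t)\|\le\epsilon-\epsilon_0,\qquad\max_\nu|\bs f_\nu^H\bs e(t)|\le\frac{\epsilon_0^2}{44KB}.
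$$
Then at most $\min\{N,242K^2B^2/\epsilon_0^2\}$ atoms survive the first sparse coding stage. For noiseless data one may take $\epsilon_0=\epsilon$.

(ii) If the columns of $\bs E\ne\bs0$ lie in the span of $K$ atoms, then
$$
\|\bs a(\theta_c)^H\bs E\|^2\ge\frac{\max_\theta\|\bs a(\theta)^H\bs E\|^2}{\min\{N,121K^2\}} .
$$
\end{thm}
\begin{proof}
(i) Put $\eta=\epsilon_0^2/(44KB)$. Suppose bin $\nu_0$ is selected for snapshot $t$, and let $\tau=|\bs f_{\nu_0}^H\bs y(t)|$. Just before this selection the residual norm exceeds $\epsilon$. So $\bs x(t)$ has norm greater than $\epsilon_0$ on the bins not yet selected, and each of its coefficients there has modulus at most $\tau+\eta$. By \eqref{eq:weak},
$$
\epsilon_0^2<\sum_\nu\min\{B^2\rho_\nu,(\tau+\eta)^2\}\le11KB(\tau+\eta).
$$
Thus $\tau>3\eta$, and $B\sqrt{\rho_{\nu_0}}\ge\tau-\eta>2\eta$. The condition $\sqrt{\rho_{\nu_0}}>2\eta/B$ does not involve $t$. By \eqref{eq:weak}, at most $11KB/(2\eta)=242K^2B^2/\epsilon_0^2$ bins satisfy it.

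(ii) The unit vector $\bs u_1$ lies in the span of the $K$ atoms. Let $\lambda=\max_\nu|\bs f_\nu^H\bs u_1|$. Then $\lambda^2\ge1/N$, and $1\le\sum_\nu\min\{\rho_\nu,\lambda^2\}\le11K\lambda$. If $\sigma_1$ is the largest singular value of $\bs E$, then $\|\bs a(\theta_c)^H\bs E\|\ge\sigma_1\lambda$, while $\|\bs a(\theta)^H\bs E\|\le\sigma_1$ for all $\theta$.
\end{proof}

\begin{remk}
(i) In a noiseless run, the residual $\bs E$ contains the true sinusoids and the other current atoms. The number $K$ in Theorem \ref{thm:alg}(ii) counts both.

(ii) The arcs in Theorem \ref{thm:leak} do not depend on the offset of the grid. Averaging over offsets gives the same bounds for the integral of $\rho$ outside the arcs, with frequency measured in bins. Now fix the $p_k$, let $N\to\infty$, and apply Fatou's lemma. It follows that a continuous-time sum of $K$ sinusoids, truncated to a unit interval, has all but a fraction $\varepsilon\in(0,1)$ of its energy in at most $K$ bands of total width $K\lceil24/\varepsilon\rceil$. Projecting onto these bands gives the multiband approximation of \cite[Theorem 1.6]{cai} without logarithmic factors.
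\end{remk}

\section{Worst-Case Examples}\label{sec:ex}

\subsection{Leakage of Separated Frequencies}

\begin{thm}\label{thm:sharp}
For $2K\le m\le N/2$,
$$
\mathcal L(K,m,N)=\frac{4K^2}{\pi^2m}\Big(1+O\Big(\frac Km+\frac mN\Big)\Big),
$$
with an absolute implied constant.
\end{thm}
\begin{proof}
The upper bound is Theorem \ref{thm:leak}(ii) with $\ell=\lfloor m/K\rfloor$.

For the lower bound, let $q=\lfloor N/(2K)\rfloor$ and place the frequencies at $p_k=2q(k-1)+1/2$ bins. The atoms are orthonormal and lie at half-bin offsets, so $\rho_\nu=\sum_k\psi_k^2$ at every bin. The $2q$ bins nearest to each $p_k$ form disjoint cells. The $i$-th nearest bin is at distance at most $i/2$, so it has $\rho_\nu\ge4/(\pi^2i^2)$. If $\mathcal I$ contains $m_k$ bins of the $k$-th cell, the leakage is at least
$$
\frac4{\pi^2}\sum_k\Big(\frac1{m_k+1}-\frac1{2q+1}\Big)\ge\frac{4K^2}{\pi^2(m+K)}-\frac{K^2}N .
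$$
The last step uses convexity and $2q+1>N/(2K)$.
\end{proof}

\subsection{Sparse Coding of a Single Snapshot}

With closely spaced frequencies, one signal can leak as much, in order of magnitude, as the whole subspace above. Let $q=\lceil K/4\rceil$. Let $\Phi$ be the polynomial of degree $q-1$ defined by $\Phi(\sin^2x)=(\sin qx/(q\sin x))^2$. Put
\begin{equation}\label{eq:example}
y_n=g(n)e^{\jj\pi n/N}\quad(0\le n<N),\qquad g(x)=\Phi\Big(\sin\frac{\pi x}{2N}\Big)^2 .
\end{equation}
This is a sum of at most $4q-3\le K$ sinusoids on a quarter-bin grid.

\begin{lem}\label{lem:example}
The vector $\bs y$ in \eqref{eq:example} has the following properties.

(i) $|\bs a(\theta)^H\bs y|^2\le90\|\bs y\|^2/\min\{N,q^2\}$ for all $\theta$.

(ii) If $m'=m+80q^2\le N/2$, its energy outside any $m$ bins is at least $q^2\|\bs y\|^2/(48\pi^2m')$.
\end{lem}
\begin{proof}
See \ref{app:example}.
\end{proof}

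\begin{thm}\label{thm:smv}
Let $0<\delta\le1/2$. For the noiseless snapshot \eqref{eq:example} and $\epsilon=\delta\|\bs y\|$, at least $c\min\{N,K^2/\delta^2\}$ atoms survive, where $c>0$ is absolute.
\end{thm}
\begin{proof}
The $m$ selected bins hold at least $3/4$ of the energy. Lemma \ref{lem:example}(i) gives $m\ge\min\{N,q^2\}/120$, which settles the case $q^2\ge N$. Otherwise $m'\le9601m$, and Lemma \ref{lem:example}(ii) gives $m'\ge\min\{N/2,\,q^2/(48\pi^2\delta^2)\}$.
\end{proof}

Repeating the snapshot gives the same lower bound for every $T$.

\subsection{Coarse Estimation from Two Snapshots}

\begin{thm}\label{thm:mmv}
Let $2\le K\le N$. For any grid and tie-breaking rule, there is a matrix $\bs E$ with two columns in the span of at most $K$ atoms such that
$$
\|\bs a(\theta_c)^H\bs E\|^2\le\frac{C\max_\theta\|\bs a(\theta)^H\bs E\|^2}{\min\{N,K^2\}},
$$
where $C$ is absolute.
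\end{thm}
\begin{proof}
Let $\bs u$ be the normalized vector \eqref{eq:example} with $q=\lceil(K-1)/4\rceil\ge K/8$. Let $\theta_c$ be the grid point selected from the values $|\bs a(\theta)^H\bs u|$. Put
$$
\bs a'=\bs a(\theta_c+2\pi/N),\qquad\bs E=[\,2\bs u,\ \bs a'-(\bs u^H\bs a')\bs u\,].
$$
The columns are orthogonal and the first is longer, so $\bs u$ is the leading left singular vector. Since $\bs a'\perp\bs a(\theta_c)$, Lemma \ref{lem:example}(i) gives
$$
\|\bs a(\theta_c)^H\bs E\|^2\le5|\bs a(\theta_c)^H\bs u|^2\le450/\min\{N,q^2\}.
$$
With $b=|\bs u^H\bs a'|^2$, however, $\|\bs a'^H\bs E\|^2=4b+(1-b)^2\ge1$.
\end{proof}

\section{Conclusion}\label{sec:conc}

The worst-case leakage of $K$ sinusoids outside $m$ DFT bins is asymptotically $4K^2/(\pi^2m)$, with or without a separation condition. This yields a bound of sharp order on the dictionary kept by cubic NK-SVD, independent of the number of snapshots. It also determines the order of the worst-case loss in the coarse estimate.

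Our results concern complete measurements. In the presence of noise, Theorem \ref{thm:alg}(i) requires a tolerance strictly above the noise norm, and we have not treated random subsampling. We do not know whether the cubic term in Theorem \ref{thm:side} can be dropped.

\appendix
\section{Sidelobe Analysis}

\subsection{Basic Properties}

We need a notch filter with small group delay at frequency zero.

\begin{lem}\label{lem:notch}
Let $\omega\in(0,2\pi)$, $\sigma=\sin(\omega/2)$, and $L\ge3/\sigma$. There is a polynomial $h$ of degree at most $L$ with $|h|\le1$ on the unit circle and
$$
h(1)=1,\qquad h(e^{\jj\omega})=0,\qquad0\le h'(1)\le\frac2{L\sigma^2}.
$$
\end{lem}
\begin{proof}
Let $n=\lfloor L\rfloor\ge3$, $\varphi=\pi/(2n)$ and $t=\cot(\omega/2)$. The quantity $(n+1)\tan\varphi$ decreases in $n$, so $L\tan\varphi\le4/\sqrt3$. Since $|t|\le L/3$,
$$
\gamma:=\sqrt{1-t^2\tan^2\varphi}\ge\sqrt{11/27}.
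$$
Write $C=\cos((x-\omega)/2)$ and $S=\sin((x-\omega)/2)$, and put
$$
\alpha=C\cos\varphi-tS\,\frac{\sin^2\varphi}{\cos\varphi},\qquad
\beta=(C+tS)\sin\varphi=\frac{\sin\varphi\,\sin(x/2)}{\sigma}.
$$
Expanding gives $1-\alpha^2=\beta^2+\gamma^2S^2$.

Let $U_{n-1}$ be the Chebyshev polynomial of the second kind, and define $H(x)=1-\beta^2U_{n-1}(\alpha)^2$. This is a trigonometric polynomial of degree at most $n$. We have $H(0)=1$, and $H(\omega)=0$ because $U_{n-1}(\cos\varphi)=1/\sin\varphi$. From $(1-\alpha^2)U_{n-1}(\alpha)^2\le1$ we get
\begin{equation}\label{eq:H}
\frac{\gamma^2S^2}{\beta^2+\gamma^2S^2}\le H\le1 .
\end{equation}
By the Fej\'er--Riesz theorem \cite{szego}, $H(x)=|h(e^{\jj x})|^2$ for a polynomial $h$ of degree at most $n$ without zeros in the open disk. Normalize it so that $h(1)=1$.

The Herglotz formula for $\log h$ gives, for $0<z<1$,
$$
\frac{h'(z)}{h(z)}=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{\jj x}\log H(x)}{(e^{\jj x}-z)^2}\,dx .
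$$
We may let $z\to1$ by dominated convergence, because $|e^{\jj x}-z|\ge|e^{\jj x}-1|/2$ and $\log H=O(x^2)$ near $0$. Substitute $y=t-\cot(x/2)$, so that $\beta/S=\sin\varphi/(\sigma^2y)$. By \eqref{eq:H},
$$
0\le h'(1)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{-\log H(x)}{4\sin^2(x/2)}\,dx
\le\frac1{4\pi}\int_{\mathbb R}\log\Big(1+\frac{\sin^2\varphi}{\gamma^2\sigma^4y^2}\Big)dy=\frac{\sin\varphi}{2\gamma\sigma^2}.
$$
The last expression is at most $6/(\sqrt{11}L\sigma^2)<2/(L\sigma^2)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:crude}}\label{app:crude}

\begin{proof}
Take $\theta=0$. We may assume $\Psi\le1/3$. Put $\sigma_k=\sin(\theta_k/2)$, and apply Lemma \ref{lem:notch} to $\theta_k$ with $L_k=1/(\Psi\sigma_k)$. Since $\sum_kL_k=N$, the product $h$ of these filters has degree at most $N$. It vanishes at every $e^{\jj\theta_k}$, is bounded by $1$ on the circle, and satisfies
$$
h(1)=1,\qquad0\le h'(1)\le\sum_k2\Psi/\sigma_k=2N\Psi^2 .
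$$

Write $h(z)=\sum_nh_nz^n$. On the circle, $|1-h|^2\le2\Re(1-h)$ and $1-h=\sum_nh_n(1-z^n)$. Averaging the values at $x$ and $-x$, we obtain
\begin{equation}\label{eq:step}
\frac1{2\pi}\int_{-\pi}^\pi\Big|\frac{1-h(e^{\jj x})}{1-e^{\jj x}}\Big|^2dx
\le\sum_n\frac{\Re h_n}{2\pi}\int_{-\pi}^\pi\frac{1-\cos nx}{1-\cos x}\,dx=h'(1).
\end{equation}

Let $h^*(z)=z^N\bar h(1/z)$. Then $G=(h-h^*)/(1-z)$ is a polynomial of degree less than $N$ that vanishes at every $e^{\jj\theta_k}$. The vector $\bs g$ of its conjugated coefficients is therefore orthogonal to $V$. Moreover,
$$
\sum_{n=0}^{N-1}z^n-G(z)=\frac{1-h(z)}{1-z}+\frac{h^*(z)-z^N}{1-z},
$$
and the two terms on the right have equal modulus on the circle. Parseval's identity and \eqref{eq:step} give
$$
N\rho\le\|\sqrt N\bs a(0)-\bs g\|^2\le4h'(1)\le8N\Psi^2. \qedhere
$$
\end{proof}

\subsection{Proof of Lemma \ref{lem:wronski}}\label{app:wronski}

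\begin{proof}
First suppose that the frequencies are distinct. The centered atoms $\tilde{\bs a}(x)=e^{-\jj(N-1)x/2}\bs a(x)$ have the real inner products $D(x-x')$, where $D(x)=\sin(Nx/2)/(N\sin(x/2))$. Hence $\bs P\bs a(0)=\sum_kc_k\tilde{\bs a}(\theta_k)$ with real $c_k$, and $\rho=\sum_kc_kD(\theta_k)$. By the normal equations,
$$
g(x)=D(x)-\sum_kc_kD(x-\theta_k)
$$
vanishes at every $\theta_k$. The vector $\bs c$ maximizes $2\sum_kc_kD(\theta_k)-\sum_{k,l}c_kc_lD(\theta_k-\theta_l)$, and the maximum is $\rho$. Differentiating at the maximizer gives
\begin{equation}\label{eq:grad}
\partial\rho/\partial\theta_k=2c_kg'(\theta_k).
\end{equation}

For $x\in(0,2\pi)$ let $u=-N^{-1}\cot(x/2)$. Then
$$
\frac{du}{dx}=\frac N2r(u)^2,\qquad\frac{\sin(x/2)}{\sin((x-\theta_k)/2)}=\frac{\psi_k}{u-v_k}.
$$
Define the monic polynomial $p$ by
$$
\frac{p(u)}{Q(u)}=1-\sum_k\frac{c_k\psi_ke^{\jj N\theta_k/2}}{u-v_k}.
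$$
The sum of its roots has imaginary part $\sum_kc_k\psi_k\sin(N\theta_k/2)=\rho$. By \eqref{eq:Wreal}, $W_p/Q^2$ tends to $1-\rho$ at infinity.

Put $Y(x)=e^{-\jj Nx/2}p(u)/Q(u)$. Direct computation gives
$$
\Im Y=-N\sin(x/2)\,g(x),\qquad\frac{W_p(u)}{Q(u)^2}=-\frac2N\big(\Re Y\,\Im Y'-\Im Y\,\Re Y'\big),
$$
where the prime denotes $d/dx$. With $\sigma_k=\sin(\theta_k/2)$, the Laurent expansions at $\theta_k$ are
$$
\Re Y=-\frac{2c_k\sigma_k}{x-\theta_k}+O(1),\qquad
\Im Y=-N\sigma_kg'(\theta_k)(x-\theta_k)+O\big((x-\theta_k)^2\big).
$$
By \eqref{eq:grad}, $W_p/Q^2$ has at most a simple pole there, with residue $-4\sigma_k^2\,\partial\rho/\partial\theta_k$ in the variable $x$. In the variable $u$, the residue is
$$
-\frac2N\frac{\partial\rho}{\partial\theta_k}=-\psi_k^2\frac{\partial\rho}{\partial v_k}.
$$
A rational function is determined by its principal parts and its value at infinity, so \eqref{eq:wronski} follows.

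It remains to show that $p$ has a limit when frequencies collide. Put $\gamma_k=c_ke^{-\jj(N-1)\theta_k/2}$ and $z=e^{-\jj x}$. Then
$$
\frac{\bar p(u)}{Q(u)}=1-(1-z)\sum_k\frac{\gamma_k}{1-e^{\jj\theta_k}z}.
$$
The last sum equals $A(z)/\prod_k(1-e^{\jj\theta_k}z)$ with $\deg A<K$. Its first $K$ Taylor coefficients are the first $K$ entries of $\sqrt N\bs P\bs a(0)$. Hence $A$ extends continuously to all $\bs v\in\mathbb R^K$. So does $p$, as one sees by evaluating it at $K$ fixed real points different from the limiting $v_k$. Both assertions pass to the limit because $\rho$ is smooth.
\end{proof}

\subsection{Proof of Lemma \ref{lem:real}}\label{app:real}

\begin{proof}
If $p=(u-v)p_0$ with $v$ real, then $W_p=(u-v)^2W_{p_0}$. Replacing $p$ by $p_0$ preserves the left side of the claim and decreases the right side. We may thus assume that $K\ge1$ and that $p$ has no real root. Write $\eta_i=\Im u_i$.

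\textit{An identity.} Since $W_p$ has only real zeros,
$$
W_p(u_i)=-(u_i^2+N^{-2})\,p'(u_i)\bar p(u_i)/(2\jj)\ne0 .
$$
In particular, the $u_i$ are distinct. Evaluating $W_p'/W_p$ at $u_i$ from \eqref{eq:W} gives
\begin{equation}\label{eq:bethe}
\sum_a\frac1{u_i-x_a}-2\sum_{k\ne i}\frac1{u_i-u_k}=\frac{2u_i-2\jj}{u_i^2+N^{-2}}.
\end{equation}
Define the antisymmetric kernel
$$
\kappa(u,v)=-\Im\frac{uv+N^{-2}}{u-v}=\frac{r(v)^2\Im u-r(u)^2\Im v}{|u-v|^2}.
$$
The Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:kappa}
|\kappa(u,v)|\le r(u)r(v)/|u-v| .
\end{equation}
Multiply \eqref{eq:bethe} by $u_i^2+N^{-2}$, use $\frac{u^2+N^{-2}}{u-v}=u+\frac{uv+N^{-2}}{u-v}$, and take imaginary parts. This gives the first of the equations
$$
\sum_a\kappa(u_i,x_a)-2\sum_{k\ne i}\kappa(u_i,u_k)=2,\qquad\sum_i\kappa(u_i,x_a)=1 .
$$
The second is \eqref{eq:Wreal} at $u=x_a$. Hence, for every function $f:\mathbb C\to\mathbb R$,
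\begin{equation}\label{eq:test}
\begin{aligned}
2\sum_if(u_i)-\sum_af(x_a)={}&\sum_{i,a}\kappa(u_i,x_a)\big(f(u_i)-f(x_a)\big)\\
&-\sum_{i\ne k}\kappa(u_i,u_k)\big(f(u_i)-f(u_k)\big),
\end{aligned}
\end{equation}
where the last sum is over ordered pairs.

\textit{Size of the roots.} Take $f=\min\{r,s\}$ with $s>0$, and put $X_s=\sum_if(u_i)$. Since $r$ is $1$-Lipschitz,
$$
\Big|\frac1{f(u)}-\frac1{f(v)}\Big|\le\Big|\frac1{r(u)}-\frac1{r(v)}\Big|\le\frac{|u-v|}{r(u)r(v)}.
$$
By \eqref{eq:kappa}, $|\kappa(u,v)(f(u)-f(v))|\le f(u)f(v)$. Thus \eqref{eq:test} gives
$$
2X_s\le Z+X_sZ+X_s^2 .
$$
Because $0<Z<1/2$, this excludes $X_s=Z$. Now $X_s$ is continuous in $s$ and tends to $0$ with $s$. Therefore $X_s<Z$ for all $s$, and $\sum_ir(u_i)<Z$.

Using \eqref{eq:kappa} and \eqref{eq:test} again, we find that every $1$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:lip}
\Big|\sum_if(u_i)-\frac12\sum_af(x_a)\Big|\le Z^2 .
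\end{equation}
The choice $f(u)=|\Im u|$ gives $\sum_i|\eta_i|\le Z^2$.

\textit{Imaginary parts.} Take $f(u)=\Im u$ in \eqref{eq:test}. A term of the first sum on the right is
$$
\frac{\eta_i^2r(x_a)^2}{|u_i-x_a|^2}=\frac{\kappa(u_i,x_a)^2|u_i-x_a|^2}{r(x_a)^2}\le\min\{r(x_a),r(u_i)\}^2,
$$
by $|\eta_i|\le|u_i-x_a|$ and \eqref{eq:kappa}. For the second sum, write $r_i=r(u_i)$. Then
$$
-\kappa(u_i,u_k)(\eta_i-\eta_k)=\frac{\eta_i\eta_k(r_i-r_k)^2-(\eta_ir_k-\eta_kr_i)^2}{|u_i-u_k|^2}\le|\eta_i\eta_k| .
$$
With $G(u)=\sum_a\min\{r(u),r(x_a)\}^2$, we conclude that
$$
2\sum_i\eta_i\le\sum_iG(u_i)+Z^4 .
$$
The function $G$ is $2Z$-Lipschitz, so \eqref{eq:lip} gives $\sum_iG(u_i)\le\frac12\sum_bG(x_b)+2Z^3$. Since $Z^4\le Z^3/2$, the lemma follows.
\end{proof}

\section{Properties of the Signal in \eqref{eq:example}}\label{app:example}

We prove Lemma \ref{lem:example}. Put $L=N/q^2$ and $L_1=\max\{1,L\}$. We have $\Phi(0)=1$ and $0\le\Phi(t)\le\min\{1,1/(q^2t)\}$ on $(0,1]$. Markov's inequality, applied to $\Phi-1/2$, gives $|\Phi'|\le q^2$ there. Since $\sin(\pi x/(2N))\ge x/N$ on $[0,N]$,
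$$
g(0)=1,\qquad0\le g(x)\le\min\{1,L/x\}^2,\qquad|g'(x)|\le\frac\pi L\min\{1,L/x\}.
$$
It follows that $\|\bs y\|^2\le\sum_ng(n)\le1+2L\le3L_1$. Also $g(n)\ge1-\pi n/L$, so $\|\bs y\|^2\ge\max\{1,L/(3\pi)\}\ge L_1/10$. Therefore
$$
|\bs a(\theta)^H\bs y|^2\le9L_1^2/N\le90L_1\|\bs y\|^2/N,
$$
which is (i).

For (ii), let $z_\nu=e^{\jj\pi(1-2\nu)/N}$, so that $z_\nu^N=-1$. Summation by parts gives
$$
\sqrt N(1-z_\nu)\bs f_\nu^H\bs y=1+g(N-1)+d_\nu,\qquad d_\nu=\sum_{n=1}^{N-1}\big(g(n)-g(n-1)\big)z_\nu^n .
$$
By Parseval's identity, $\sum_\nu|d_\nu|^2\le N\int_0^Ng'(x)^2dx\le2\pi^2q^2$. Hence $|d_\nu|\le1/2$ for all but at most $80q^2$ bins.

The $2m'$ points $z_\nu$ nearest to $1$ satisfy $|1-z_\nu|\le2\pi m'/N$. At least $m'$ of these bins are neither exceptional nor among the $m$ given ones. Each of them has $|\bs f_\nu^H\bs y|^2\ge N/(16\pi^2m'^2)$. Finally, $m'\le N/2$ implies $L\ge1$, so $\|\bs y\|^2\le3N/q^2$. This proves (ii). \qed

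\end{document}
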